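\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Rad}{\mathfrak{R}_n}
\newcommand{\oce}{\mathsf{oce}}
\newcommand{\roce}{\overline{\mathsf{oce}}}
\newcommand{\feom}{\widehat f_{\mathsf{eom}}}
\newcommand{\feim}{\widehat f_{\mathsf{eim}}}

\title{Risk-sensitive Learning Bounds from a One-sample Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk-sensitive learner replaces the average loss by a criterion that emphasizes high or low losses, such as an optimized certainty equivalent (OCE). The main theorem of Lee, Park and Shin bounds the excess OCE of an empirical minimizer by the Rademacher average of the hypothesis space. Its proof applies symmetrization, the contraction principle and McDiarmid's inequality in turn. We give a self-contained proof that invokes none of the three. An elementary inequality about a single sample yields a supermartingale that starts at the Rademacher average and ends at the generalization gap, and Hoeffding's lemma bounds its tail. The proof treats risk-averse and risk-seeking criteria together, and gives the theorem with leading constant $2$, which is optimal, in place of $4$. We also derive expected loss guarantees, one of which corrects a published inequality.
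\end{abstract}

\section{Introduction}\label{sec:intro}
Many learning problems call for an objective other than the expected loss. Optimized certainty equivalents (OCE \cite{bental86}) describe several such objectives by one formula, including the entropic risk and the conditional value-at-risk (CVaR). Lee, Park and Shin \cite{lee20} added a risk-seeking counterpart, the \textit{inverted OCE}, and showed that both families can be learned by empirical minimization. Their main theorem, the \textit{OCE guarantee}, bounds the excess risk in terms of a Lipschitz constant and the Rademacher average of the original hypothesis space.

Their proof is the simplest earlier one that we know of. After enlarging the hypothesis space by a scalar parameter, it uses three theorems about the whole sample. Symmetrization removes the population mean, the contraction principle \cite{ledoux91} removes the nonlinearity, and McDiarmid's inequality \cite{mcdiarmid89} gives the tail bound. Later Rademacher bounds for risk-sensitive learning draw on the same tools \cite{leqi22,aminian24,mandi26}.

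We observe that the population mean and the nonlinearity can be removed \textit{together}, one sample at a time, by a computation about as long as a single induction step of the contraction principle. No ghost sample is needed, and no Rademacher average of a composed class appears. The sequence that carries out these replacements also has bounded increments, so it gives the tail bound as well (see Table~\ref{table:compare}). Our results are as follows.
\begin{itemize}
\item Theorem~\ref{thm:oce} is the OCE guarantee of \cite{lee20}, for both OCE and inverted OCE, under the same assumptions and with smaller constants. Its only outside ingredient is Hoeffding's lemma, whose one-line proof we recall.
\item Theorem~\ref{thm:avg} is a by-product concerning the second, expected loss guarantee of \cite{lee20}. It recovers the risk-seeking half and repairs the risk-averse half, which does not hold as printed (Example~\ref{ex:counter}).
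\end{itemize}
The enlarged hypothesis space is taken from \cite{lee20}. Our one-sample inequality builds on the two-point argument of Meir and Zhang \cite{meir03}, and our supermartingale is modeled on the potentials of Rakhlin, Shamir and Sridharan \cite{rakhlin12}; Appendix~\ref{app:related} gives details. Complete proofs are in Appendix~\ref{app:proofs}, where the main theorem takes up Sections~\ref{app:common}--\ref{app:oce}.

\paragraph{Notations.} We put $[t]_+:=\max\{t,0\}$ and $Z^k:=(Z_1,\dots,Z_k)$. The signs $\epsilon,\epsilon_1,\dots,\epsilon_n$ are uniform on $\{\pm1\}$, independent of each other and of the data. Logarithms are natural. As is implicit in \cite{lee20}, suprema over hypotheses are taken to be measurable.

\begin{table}[t]
\centering
\caption{The two proofs, with cited tools expanded into their textbook arguments.}\label{table:compare}
\smallskip
\small
\begin{tabular}{lll}
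\toprule
Task & Proof in \cite{lee20} & This paper\\
\midrule
Remove the mean & ghost sample, random swaps & Lemma~\ref{lem:one}, iterated\\
Remove the nonlinearity & two-point inequality, iterated & done by the same step\\
Bound the tail & Doob martingale, Hoeffding's lemma & Hoeffding's lemma on the iterates\\
\midrule
Passes over the sample & three & one\\
\bottomrule
\end{tabular}
\end{table}

\section{Measures for risk-sensitive learning}\label{sec:risk}
Let $\cF$ be a nonempty \textit{hypothesis space} of measurable loss functions $f:\cZ\to[0,M]$, where $M>0$. Let $Z,Z_1,\dots,Z_n$ be independent with law $P$, and let $P_n$ be the empirical law of $Z^n$. The complexity of $\cF$ is measured by its expected \textit{Rademacher average},
\begin{align}
\Rad(\cF):=\E\sup_{f\in\cF}\frac1n\sum_{i=1}^n\epsilon_if(Z_i),
\end{align}
written $\E[\Rad(\cF(Z^n))]$ in \cite{lee20}. It is nonnegative, and vanishes when $\cF$ has one element.

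\begin{definition}[OCE and inverted OCE \cite{bental86,lee20}]
A \textit{disutility} is a closed, convex, nondecreasing $\phi:\Reals\to\Reals\cup\{+\infty\}$ that vanishes at $0$ and has $1$ as a subgradient there. It defines the risks
\begin{align}
\oce(f):=\inf_{\lambda\in\Reals}\{\lambda+\E_P\phi(f(Z)-\lambda)\},\qquad
\roce(f):=\sup_{\lambda\in\Reals}\{\lambda-\E_P\phi(\lambda-f(Z))\}.
\end{align}
\end{definition}
We let $\rho$ stand for either risk, and a subscript $n$ indicates that $P$ is replaced by $P_n$. The choice $\phi(t)=t$ gives the expected loss $R(f):=\E_Pf(Z)$, and the OCE with $\phi(t)=[t]_+/\alpha$ is CVaR at level $\alpha\in(0,1]$. We write $L:=\mathrm{Lip}(\phi)$ for the Lipschitz constant of $\phi$ on $[-M,M]$. We assume $L<\infty$, as the bounds say nothing otherwise.

The next proposition puts both risks, and both directions of deviation, in one form (see Appendix~\ref{app:common} for the proof). It is the deterministic reduction of \cite{lee20}.

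\begin{proposition}[Common form]\label{prop:common}
Fix $s\in\{\pm1\}$. Let $\psi(t):=s\phi(t)$ if $\rho=\oce$, and $\psi(t):=-s\phi(-t)$ if $\rho=\roce$. Then every $f\in\cF$ satisfies
\begin{align}
s\big(\rho(f)-\rho_n(f)\big)\le\sup_{\lambda\in[0,M]}\big\{\E_P\psi(f(Z)-\lambda)-\E_{P_n}\psi(f(Z)-\lambda)\big\}.
\end{align}
\end{proposition}
In all four cases $\psi$ is $L$-Lipschitz on $[-M,M]$. The rest of the proof of the main theorem uses nothing else about $\phi$.

\section{Performance guarantees for empirical minimizers}\label{sec:guarantee}

\subsection{OCE guarantee via a one-sample inequality}
For a measurable $g:\cZ\to[-M,M]$, the contribution of a sample $z$ to the generalization gap is
\begin{align}
D_g(z):=\E_P\psi(g(Z))-\psi(g(z)).
\end{align}
Our key lemma says that, inside an expected supremum, this centered nonlinear term can be traded for a linear term with a random sign (see Appendix~\ref{app:one} for the proof).

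\begin{lemma}[One-sample inequality]\label{lem:one}
Let $\psi$ be $L$-Lipschitz on $[-M,M]$, and let $\cG$ be a nonempty class of measurable functions $\cZ\to[-M,M]$. For every bounded $a:\cG\to\Reals$,
\begin{align}
\E\sup_{g\in\cG}\{a(g)+D_g(Z)\}\le\E\sup_{g\in\cG}\{a(g)+2L\epsilon g(Z)\}.\label{eq:one}
\end{align}
\end{lemma}

The offset $a$ is arbitrary, so it can hold the contributions of the other $n-1$ samples. Hence, with $\cG:=\{f-\lambda: f\in\cF,\ \lambda\in[0,M]\}$, the sequence
\begin{align}
U_k:=\E\Big[\sup_{g\in\cG}\Big\{\sum_{i=1}^kD_g(Z_i)+2L\sum_{i=k+1}^n\epsilon_ig(Z_i)\Big\}\,\Big|\,Z^k\Big],\qquad k=0,\dots,n,\label{eq:potential}
\end{align}
is a supermartingale. It starts at the constant $2Ln\Rad(\cG)$, and $U_n/n$ bounds the generalization gap of every hypothesis. Its tail bound is the following lemma (see Appendix~\ref{app:unif} for the proof).

\begin{lemma}[One-sided uniform convergence]\label{lem:unif}
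Fix $\rho\in\{\oce,\roce\}$, $s\in\{\pm1\}$ and $\delta\in(0,1]$. With probability at least $1-\delta$,
\begin{align}
\sup_{f\in\cF}s\big(\rho(f)-\rho_n(f)\big)\le L\left(2\Rad(\cF)+\frac{M}{\sqrt n}+M\sqrt{\frac{\log(1/\delta)}{2n}}\right).\label{eq:unif}
\end{align}
\end{lemma}

Taking both signs, each at level $\delta/2$, recovers the uniform convergence lemma of \cite{lee20}. For the excess risk, only one sign has to be uniform over $\cF$ (see Appendix~\ref{app:oce} for the proof).

\begin{theorem}[OCE guarantee]\label{thm:oce}
Fix $\rho\in\{\oce,\roce\}$, $f^*\in\cF$ and $\delta\in(0,1]$. With probability at least $1-\delta$, every minimizer $\widehat f$ of $\rho_n$ over $\cF$ satisfies
\begin{align}
\rho(\widehat f\,)\le\rho(f^*)+L\left(2\Rad(\cF)+\frac{M\big(2+\sqrt{2\log(2/\delta)}\big)}{\sqrt n}\right).\label{eq:main}
\end{align}
\end{theorem}

The theorem of \cite{lee20} takes $f^*$ to be a minimizer of $\rho$, and its remainder is
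\begin{align*}
L\left(4\Rad(\cF)+\frac{M\big(4+2\sqrt{\log(2/\delta)}\big)}{\sqrt n}\right).
\end{align*}
This dominates the remainder in \eqref{eq:main} term by term, so both of its claims follow. The halving of the leading constant comes from the standard device of treating $f^*$ separately, which could also be added to the original proof. The constant cannot be lowered further.

\begin{example}[The constant $2$ is optimal]\label{ex:sharp}
Consider CVaR with $M=1$, so that $L=1/\alpha$. The indicator of an event of probability $p$ has risk
\begin{align}
\min_{\lambda\in[0,1]}\{\lambda+(1-\lambda)p/\alpha\}=\min\{1,p/\alpha\}.\label{eq:indicator}
\end{align}
Let $A$ consist of $n^2$ points of mass $\alpha/n^2$ each, and let $\cF$ consist of the indicators of all subsets of $A$. Then $\Rad(\cF)\le\Pr[\epsilon=1,\,Z\in A]=\alpha/2$, so $L\Rad(\cF)\le1/2$. The indicator of the unsampled points of $A$ minimizes $\oce_n$ and has risk at least $1-1/n$, whereas $f^*=0$ has risk zero. Letting $n\to\infty$ with $\alpha$ and $\delta<1$ fixed shows that \eqref{eq:main} fails if the coefficient of $\Rad(\cF)$ is any constant below $2$.
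\end{example}

\subsection{Expected loss guarantee via the risk-neutral case}
Let $\feom$ and $\feim$ minimize $\oce_n$ and $\roce_n$ over $\cF$. Let $\sigma(f)$ and $\sigma_n(f)$ be the standard deviations of $f(Z)$ under $P$ and $P_n$. The case $\phi(t)=t$ of Lemma~\ref{lem:unif} also controls the expected loss of these minimizers (see Appendix~\ref{app:avg} for the proof).

\begin{theorem}[Expected loss guarantee]\label{thm:avg}
Fix $f\in\cF$ and $\delta\in(0,1]$. Put $\eta:=M\sqrt{\log(2/\delta)/(2n)}$ and $B:=2\Rad(\cF)+M/\sqrt n+\eta$. Each of the following holds with probability at least $1-\delta$:
\begin{align}
R(\feom)&\le R(f)+L\min\Big\{\frac{\sigma(f)}2+\eta,\ \frac{\sigma(f)}\delta\Big\}+B,\label{eq:eom}\\
R(\feim)&\le R(f)+\frac L2\sigma_n(\feim)+\eta+B.\label{eq:eim}
\end{align}
\end{theorem}

Since $\eta+B\le4\Rad(\cF)+4M\sqrt{\log(2/\delta)/n}$, the bound \eqref{eq:eim} implies its counterpart in \cite[Section 3.2]{lee20}. In place of \eqref{eq:eom}, that section states
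\begin{align}
R(\feom)\le R(f)+\frac L2\sigma(f)+4\Rad(\cF)+4M\sqrt{\frac{\log(3/\delta)}n}.\label{eq:printed}
\end{align}
In the derivation given there, the deviation $\sigma_n(f)-\sigma(f)$ is multiplied by $L/2$. This factor is missing from \eqref{eq:printed}, and the omission matters when $L$ is large.

\begin{example}[Failure of \eqref{eq:printed}]\label{ex:counter}
Take $n=10^4$, $M=1$, $\delta=1/(2n)$, and CVaR with $\alpha=1/n$. Let $\cF=\{f,h\}$, where $f$ is the indicator of an event of probability $n^{-2}$ and $h\equiv0.9$. Then $L\sigma(f)\le1$, and $\Rad(\cF)=\frac1{2n}\E|\sum_i\epsilon_i(f-h)(Z_i)|\le\frac1{2\sqrt n}$. The right side of \eqref{eq:printed} is therefore at most $10^{-8}+0.5+0.02+0.14<0.7$. However, some sample falls in the event with probability at least $1-e^{-1/n}>\delta$. In that case \eqref{eq:indicator} gives $\oce_n(f)=1$, so $\feom=h$ and $R(\feom)=0.9$.
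\end{example}

The qualitative conclusion of \cite{lee20} survives: when $\sigma(f)=0$, the bound \eqref{eq:eom} does not depend on the disutility.

\section{Summary and future directions}
We have (a) proved the OCE guarantee from one inequality about a single sample, (b) identified its optimal leading constant, and (c) derived expected loss guarantees from the same lemma. The proof uses only the range of the increments of \eqref{eq:potential}. It would be interesting to see whether their conditional variances give an equally short proof with a milder dependence on $L$ in the confidence term.

\appendix
\section{Omitted proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:common}}\label{app:common}
The function $\varphi(t):=\phi(t)-t$ is convex and minimized at $0$, so it does not increase as $t$ moves toward $0$. We have
\begin{align*}
\lambda+\phi(x-\lambda)=x+\varphi(x-\lambda),\qquad \lambda-\phi(\lambda-x)=x-\varphi(\lambda-x).
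\end{align*}
For $x\in[0,M]$, projecting $\lambda$ onto $[0,M]$ moves $x-\lambda$ toward $0$ without crossing it. Both risks, under $P$ and under $P_n$, can therefore be computed over $\lambda\in[0,M]$. The claim follows because $\inf p-\inf q$ and $\sup p-\sup q$ are both at most $\sup(p-q)$ for bounded functions $p,q$ of $\lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:one}}\label{app:one}
Give half of the offset to each of the two terms of $D_g$, by setting
\begin{align*}
u(z):=\sup_{g\in\cG}\big\{\tfrac12a(g)+\psi(g(z))\big\},\qquad v(z):=\sup_{h\in\cG}\big\{\tfrac12a(h)-\psi(h(z))\big\}.
\end{align*}
Then $a(g)+D_g(z)\le\E u(Z)+v(z)$ for all $g$ and $z$, so the left side of \eqref{eq:one} is at most $\E[u(Z)+v(Z)]$. Now $u$ and $v$ are evaluated at the same point, and the Lipschitz property gives
\begin{align*}
u(z)+v(z)&\le\sup_{g,h\in\cG}\big\{\tfrac12a(g)+\tfrac12a(h)+L|g(z)-h(z)|\big\}\\
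&=\tfrac12\sup_{g\in\cG}\{a(g)+2Lg(z)\}+\tfrac12\sup_{h\in\cG}\{a(h)-2Lh(z)\}.
\end{align*}
The equality holds because the symmetry between $g$ and $h$ lets us drop the absolute value. The mean of the last line over $z\sim P$ is the right side of \eqref{eq:one}. \qed

\subsection{Proof of Lemma~\ref{lem:unif}}\label{app:unif}
Take $\psi$ from Proposition~\ref{prop:common} and $U_k$ from \eqref{eq:potential}, where conditioning on $Z^k$ means integrating out all other variables.

\paragraph{Endpoints.} By Proposition~\ref{prop:common}, the left side of \eqref{eq:unif} is at most $U_n/n$. At the other end, maximizing over $f$ and $\lambda$ separately gives
\begin{align*}
U_0=2Ln\Rad(\cF)+2LM\,\E\Big[-\sum_{i=1}^n\epsilon_i\Big]_+\le2Ln\Rad(\cF)+LM\sqrt n,
\end{align*}
since $2\E[-\sum_i\epsilon_i]_+=\E|\sum_i\epsilon_i|\le\sqrt n$.

\paragraph{Increments.} The suprema defining $U_k$ and $U_{k-1}$ differ only in the summand $i=k$. The other summands form a bounded offset $a(g)$ that is independent of $(Z_k,\epsilon_k)$. Applying Lemma~\ref{lem:one} to this offset, and then integrating over $(Z_i,\epsilon_i)_{i>k}$, gives $\E[U_k\mid Z^{k-1}]\le U_{k-1}$. Moreover, $|D_g(z)-D_g(z')|\le L|f(z)-f(z')|\le LM$ for $g=f-\lambda$, so changing $Z_k$ alone changes $U_k$ by at most $LM$. Thus, given $Z^{k-1}$, the increment $U_k-U_{k-1}$ has nonpositive mean and lies in an interval of length $LM$.

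\paragraph{Tail.} Hoeffding's lemma \cite{hoeffding63} states that $\log\E e^{\theta X}\le\theta\E X+\theta^2c^2/8$ when $X$ lies in an interval of length $c$. (The second derivative of the left side in $\theta$ is the variance of a law on that interval, hence at most $c^2/4$.) Applying it conditionally for $k=n,\dots,1$ gives $\E e^{\theta(U_n-U_0)}\le e^{n\theta^2L^2M^2/8}$ for $\theta\ge0$. For $t\ge0$, Markov's inequality with $\theta=4t/(nL^2M^2)$ then yields
\begin{align*}
\Pr[U_n>U_0+t]\le\exp\Big(-\frac{2t^2}{nL^2M^2}\Big).
\end{align*}
Choosing $t=LM\sqrt{n\log(1/\delta)/2}$ and dividing by $n$ proves \eqref{eq:unif}. \qed

\subsection{Proof of Theorem~\ref{thm:oce}}\label{app:oce}
Since $\rho_n(\widehat f\,)\le\rho_n(f^*)$, we have
\begin{align*}
\rho(\widehat f\,)-\rho(f^*)\le\sup_{f\in\cF}\big(\rho(f)-\rho_n(f)\big)+\big(\rho_n(f^*)-\rho(f^*)\big).
\end{align*}
Apply Lemma~\ref{lem:unif} at level $\delta/2$ to $\cF$ with $s=1$, and to $\{f^*\}$ with $s=-1$. As $\Rad(\{f^*\})=0$, the two bounds add up to the remainder in \eqref{eq:main}. \qed

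\subsection{Proof of Theorem~\ref{thm:avg}}\label{app:avg}
By Lemma~\ref{lem:unif} for the identity disutility, $R\le R_n+B$ on all of $\cF$ with probability at least $1-\delta/2$. It remains to bound $R_n(\feom)$ and $R_n(\feim)$, each with failure probability $\delta/2$. We use $\phi(t)\ge t$, which gives $\roce_n\le R_n\le\oce_n$, and $\phi(t)\le L[t]_+$ on $[-M,M]$.

Put $Y:=[f(Z)-R(f)]_+\in[0,M]$, so that $\E Y=\frac12\E|f(Z)-R(f)|\le\sigma(f)/2$. The choice $\lambda=R(f)$ gives
\begin{align*}
R_n(\feom)\le\oce_n(\feom)\le\oce_n(f)\le R(f)+L\,\E_{P_n}Y.
\end{align*}
The average $\E_{P_n}Y$ exceeds $\sigma(f)/2+\eta$ with probability at most $\delta/2$, by Hoeffding's inequality (the tail computation above, for independent increments). It exceeds $\sigma(f)/\delta$ with probability at most $\delta/2$, by Markov's inequality. Both thresholds are deterministic, and using the smaller one proves \eqref{eq:eom}.

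In the same way, the choice $\lambda=R_n(\feim)$ gives
\begin{align*}
R_n(\feim)-\tfrac L2\sigma_n(\feim)\le\roce_n(\feim)\le\roce_n(f)\le R_n(f).
\end{align*}
By Hoeffding's inequality, $R_n(f)\le R(f)+\eta$ with probability at least $1-\delta/2$, which proves \eqref{eq:eim}. \qed

\section{Related work}\label{app:related}
We record the origins of the ideas used above, and compare with later risk-sensitive bounds.

\paragraph{Contraction.} The contraction principle is due to Ledoux and Talagrand \cite{ledoux91}. The last display in the proof of Lemma~\ref{lem:one} is the two-point step from its short proof by Meir and Zhang \cite{meir03}. There, the step is applied to a sum that has already been symmetrized. We apply it directly to a centered term, which is possible because splitting the offset in half produces the same pair of suprema that a random sign would.

\paragraph{Potentials in online learning.} Introducing random signs one round at a time is a standard technique in minimax regret analysis \cite{abernethy09,rakhlin11}. The closest antecedents of \eqref{eq:potential} are the conditional Rademacher complexities and random playout relaxations of \cite{rakhlin12}, which also combine an observed past with a signed future inside one supremum. Lemma~\ref{lem:one} plays the role of their admissibility condition. The exponential estimate in Appendix~\ref{app:unif} is the argument of Hoeffding and Azuma \cite{hoeffding63,azuma67}. Our contribution is to combine these ideas so that a single sequence proves the whole learning bound.

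\paragraph{Other risk-sensitive bounds.} Leqi et al.\ \cite{leqi22} obtain guarantees that hold for many risks at once, by estimating the distribution function of the loss. Their complexity term is the Rademacher average of the threshold functions $\mathbf 1\{f\le r\}$ rather than of $\cF$. Aminian et al.\ \cite{aminian24} treat the tilted (entropic) risk, and use contraction for their Rademacher bound. Mandi et al.\ \cite{mandi26} bound the CVaR of regret through the Rademacher average of a hinge-transformed loss class.

\end{document}
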